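\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Approximation by Finite Mixtures with Prescribed Locations and Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite location-scale mixtures of a fixed probability density function (pdf) are known to approximate other pdfs uniformly, in $\cL_p$, and almost everywhere, when every location and scale is available. We determine which sets of locations and scales are enough. Uniform approximation holds if and only if an explicit series diverges. This is proved for all H\"older continuous components that are log-concave or compactly supported, and for all continuous components comparable to a Student-$t$ pdf. For normal mixtures, the criterion yields a sharp iterated logarithm threshold. Approximation in $\cL_1$ and almost everywhere is characterized for every component pdf, and approximation in $\cL_p$ under a mild integrability condition. The theorem of Nguyen, Nguyen, Chamroukhi and McLachlan is the case of our main result in which the parameters are unrestricted.
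\end{abstract}

\section{Introduction}

Fix $n\in\mathbb{N}$. Write $|\cdot|$ for the Euclidean norm on $\R^n$ and $\lambda$ for Lebesgue measure. A probability density function (pdf) is a measurable $f:\R^n\to[0,\infty)$ with $\int f\dd\lambda=1$. Given a pdf $g$ and a parameter $\xi=(\mu,\sigma)$ in $\HH=\R^n\times(0,\infty)$, put
\[
G_\xi(x)=g\Big(\frac{x-\mu}{\sigma}\Big),
\]
so that $\sigma^{-n}G_\xi$ is a pdf. For a nonempty set $\Lambda\subset\HH$, the finite mixtures of $g$ with parameters in $\Lambda$ form the class
\[
\cM^g(\Lambda)=\Big\{\sum_{i=1}^m c_i\sigma_i^{-n}G_{\xi_i}:\ m\in\mathbb{N},\ \xi_i=(\mu_i,\sigma_i)\in\Lambda,\ c_i\ge0,\ \sum_{i=1}^m c_i=1\Big\}.
\]

The usual justification for mixture modelling is that $\cM^g(\HH)$ comes close to every pdf. The parameters may, however, be confined to a grid or a dictionary, or the permitted scales may depend on the location. In the spirit of M\"untz's refinement of the Weierstrass theorem, we ask for which sets $\Lambda$ the justification remains valid.

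Some notation is needed. The classes $\cC$, $\cC_0$ and $\cC_c$ consist of the continuous functions, those that vanish at infinity, and those with compact support. The nonnegative members of $\cC_c$ form $\cC_c^+$. The norm of $\cL_p$ is $\|\cdot\|_p$, and $\B(x,r)$ is a closed ball. We write $a\asymp b$ if each side is at most a constant times the other. The class $\cV$ consists of the $g\in\cC_0$ such that
\begin{equation}\label{eq:decay}
|g(u)|\le\beta(1+|u|)^{-n-\theta}\qquad(u\in\R^n)
\end{equation}
for some $\beta\ge1$ and $\theta\in(0,1]$. We study four properties of the pair $(g,\Lambda)$. In each, ``limit'' means limit of a sequence in $\cM^g(\Lambda)$.
\begin{itemize}
\item[(U)] Every pdf in $\cC_0$ is a uniform limit.
\item[(K)] Every pdf in $\cC$ is a limit, uniformly on each compact set.
\item[(L$_p$)] Every pdf in $\cL_p$ is a limit in $\cL_p$. Here $1\le p<\infty$.
\item[(AE)] Every pdf is a limit $\lambda$-almost everywhere.
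\end{itemize}

Bacharoglou \cite{Bach} treated normal mixtures on the line, and Nestoridis et al.\ \cite{NSS} treated combinations with signed coefficients. The result that we set out to improve is the following.

\begin{thm}[Nguyen et al., 2020, Thm.~5 of \cite{N20}]\label{thm:source}
Let $\Lambda=\HH$ and let $g\in\cC_0$ be a pdf. Then \textup{(U)} and \textup{(AE)} hold, \textup{(K)} holds for bounded targets, and \textup{(L$_p$)} holds for $1<p<\infty$. For each $\sigma$-finite Borel measure $\nu$, every $\nu$-measurable pdf is a limit $\nu$-almost everywhere. If $g\in\cV$, then \textup{(L$_1$)} holds for continuous targets.
\end{thm}

The hypotheses on $g$ and on the target were later relaxed.

\begin{thm}[Nguyen et al., 2023, Thm.~2 of \cite{N23}]\label{thm:sequel}
Let $\Lambda=\HH$ and let $g$ be a pdf. Then \textup{(K)} holds if $g\in\cC$, and \textup{(L$_p$)} holds for $1\le p<\infty$ if $g\in\cL_\infty$.
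\end{thm}

By \cite[Lem.~3]{N23} and \cite[Lem.~1]{N25}, the condition $g\in\cL_p$ is in fact enough for (L$_p$). Rates are obtained in \cite{N25}, and Kullback--Leibler approximation is studied in \cite{N26}. The proofs of Theorems \ref{thm:source} and \ref{thm:sequel} convolve the target with a dilate of $g$ and then discretize the convolution. This requires many components of one scale, with locations much closer together than that scale. A general $\Lambda$ need not contain even two parameters of the same scale.

The closest earlier result on restricted parameters concerns the Poisson kernel of the unit disc, which is the circular analogue of the Cauchy family. Cut each annulus $2^{-j-1}<1-|z|\le2^{-j}$ into $2^j$ equal sectors, and pick a point $z_Q$ in each resulting cell $Q$.

\begin{thm}[Hayman and Lyons, 1990, \cite{HL}]\label{thm:HL}
Let $E$ be a subset of the unit disc. Every strictly positive continuous function on the unit circle is a series, with nonnegative coefficients, of Poisson kernels at points of $E$ if and only if
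\[
\sum_{Q:\,Q\cap E\ne\emptyset}\frac{(1-|z_Q|)^2}{|\zeta-z_Q|^2}=\infty\qquad\text{whenever }|\zeta|=1.
\]
\end{thm}

Potential-theoretic proofs and extensions to other domains are due to Ess\'en \cite{Essen}, Gardiner \cite{Gard} and Aikawa \cite{Aik}. Connell and Muchnik \cite{CM} give sufficient conditions for positive expansions on metric measure spaces. The corresponding problem in $\cL_1$ is governed by nontangential limit points; see Brown, Shields and Zeller \cite{BSZ}, Bonsall \cite{Bon}, and Bonsall and Walsh \cite{BW}. Rano\v{s}ov\'a \cite{Ran} treats the $\cL_1$ problem for the normal kernel. Filippov and Oswald \cite{FO} treat general kernels in $\cL_p$, with signed coefficients and the dyadic grid.

Theorem \ref{thm:HL} is tied to harmonic functions. In particular, two Poisson kernels from the same cell are comparable, by Harnack's inequality, whereas two distinct normal pdfs never are. We know of no earlier characterization of (U) for normal components, or for other components with light tails.

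We give such a characterization, for arbitrary $\Lambda$, every $n$, and a wide class of components. Two new features are needed. First, the series must be tested against all probability measures, and we show that points do not suffice. Second, potential theory is replaced by a greedy selection of components, from large scales to small. We also characterize (L$_p$) and (AE), and we extend Theorems \ref{thm:source} and \ref{thm:sequel} to restricted parameters with no additional hypothesis on $g$.

Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:comments} gives applications and counterexamples. Auxiliary facts and their sources are in the appendices.

\section{Main result}\label{sec:main}

Let $\cR_0$ be the class of pdfs $g$ for which there are $\beta,M\ge1$ and $\theta\in(0,1]$ such that \eqref{eq:decay} holds and
\begin{gather}
|g(u)-g(v)|\le\beta|u-v|^\theta\qquad(u,v\in\R^n),\label{eq:holder}\\
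g(tv)\le Mt^{-n-\theta}g(v+z)\quad\text{if }t\ge M,\ |v|\ge M(1+|z|)\text{ and }g(z)\ge t^{-\theta/2}.\label{eq:tail}
\end{gather}
Condition \eqref{eq:tail} prevents the tail of $g$ from recovering once it has become small. Let $\cR$ be the class of continuous pdfs $g$ with $g\asymp g_0$ for some $g_0\in\cR_0$. Thus $\cR\subset\cV$. By Lemma \ref{lem:examples}, the class $\cR$ contains all H\"older continuous pdfs that are log-concave or compactly supported, and all continuous pdfs with
\begin{equation}\label{eq:poly}
g(u)\asymp(1+|u|)^{-n-\alpha}\qquad\text{for some }\alpha>0.
\end{equation}
Examples are the normal, skew-normal, Laplace, logistic, Epanechnikov, Cauchy and Student-$t$ pdfs.

For integers $j\ge0$ and $k\in\Z^n$, call
\[
Q_{j,k}=2^{-j}\big(k+[0,1)^n\big)\times(2^{-j-1},2^{-j}]
\]
a \emph{cell} of \emph{level} $j$, and say that its points have level $j$. The cells partition $\R^n\times(0,1]$. For a Borel probability measure $\nu$ on $\R^n$, set
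\[
D_j(\nu)=\sum_{k\in\Z^n}\ \sup_{\xi\in\Lambda\cap Q_{j,k}}\int G_\xi\dd\nu,\qquad\sup\emptyset=0.
\]
Let $\Lambda_\sigma$ be the closure of $\{\mu:(\mu,\sigma)\in\Lambda\}$, and define the continuous function
\[
m_\sigma(x)=\int_{\Lambda_\sigma}\sigma^{-n}G_{(\mu,\sigma)}(x)\dd\lambda(\mu)\in[0,1].
\]
We use a divergence condition, a nontangential condition, and a condition on sections.
\begin{itemize}
\item[(D)] $\sum_{j\ge0}D_j(\nu)=\infty$ for every probability measure $\nu$.
\item[(N)] For $\lambda$-almost every $x$, there are $(\mu_i,\sigma_i)\in\Lambda$ with $\sigma_i\to0$ and $\sup_i|x-\mu_i|/\sigma_i<\infty$.
\item[(S)] $\limsup_{\sigma\to0}\int m_\sigma\dd\nu>0$ for every probability measure $\nu$.
\end{itemize}
Finally, call $\Lambda$ \emph{sparse} if the number of its points in a cell is bounded over all cells.

\begin{thm}[Main result]\label{thm:main}
Let $g$ be a pdf and let $\Lambda\subset\HH$ be nonempty.
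\begin{itemize}
\item[\textup{(a)}] If $g\in\cR$, then \textup{(U)}, \textup{(K)} and \textup{(D)} are equivalent.
\item[\textup{(b)}] If $g\in\cR$ and $\Lambda$ is sparse, then \textup{(U)} holds if and only if
\begin{equation}\label{eq:sparse}
\sum_{(\mu,\sigma)\in\Lambda,\ \sigma\le1}g\Big(\frac{x-\mu}{\sigma}\Big)=\infty\qquad\text{for every }x\in\R^n.
\end{equation}
If $g\in\cC$ satisfies \eqref{eq:poly} and $\Lambda$ is arbitrary, then \textup{(U)} holds if and only if
\begin{equation}\label{eq:polytest}
\sum_{(j,k):\,\Lambda\cap Q_{j,k}\ne\emptyset}(1+|2^jx-k|)^{-n-\alpha}=\infty\qquad\text{for every }x\in\R^n.
\end{equation}
\item[\textup{(c)}] For every $g$, the statements \textup{(L$_1$)}, \textup{(AE)} and \textup{(N)} are equivalent. For $1<p<\infty$, they are equivalent to \textup{(L$_p$)} provided that
\begin{equation}\label{eq:herz}
\sum_{l\ge0}2^{ln(1-1/p)}\|\one_{\mathbb{A}_l}g\|_p<\infty,
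\end{equation}
where $\mathbb{A}_0=\B(0,1)$ and $\mathbb{A}_l=\B(0,2^l)\setminus\B(0,2^{l-1})$. Every $g\in\cV$ satisfies \eqref{eq:herz}.
\item[\textup{(d)}] Assume \textup{(S)}. Then \textup{(U)} holds if $g\in\cC_0$, \textup{(K)} holds if $g\in\cC$, and \textup{(L$_p$)} holds if $g\in\cL_p$.
\item[\textup{(e)}] Assume that $g\in\cC_0$ and that \textup{(U)} holds. For each $\sigma$-finite Borel measure $\nu$, every $\nu$-measurable pdf is a limit $\nu$-almost everywhere. Moreover, a pdf is a limit at every point if and only if it is of Baire class one, that is, a pointwise limit of continuous functions.
\end{itemize}
\end{thm}

\subsection{Technical preliminaries}

In this subsection, $C$ denotes a finite constant that depends only on $n$ and $g$ and may change between occurrences. A \emph{weight system} is a finitely supported family $w=(w_\xi)$ of nonnegative numbers, indexed by $\R^n\times(0,1]$, whose sum over each cell is at most one. Sums below run over $\xi=(\mu,\sigma)$.

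Counting the dyadic cubes that meet $\B(x,r)$ gives
\begin{equation}\label{eq:count}
\sum_{\text{level }j,\ |x-\mu|\le r}w_\xi\le2^n(1+2^jr)^n.
\end{equation}
Consequently, for $a>0$ and $r\ge0$,
\begin{equation}\label{eq:level}
\sum_{\text{level }j,\ |x-\mu|\ge r}w_\xi\Big(1+\frac{|x-\mu|}{\sigma}\Big)^{-n-a}\le C_{n,a}(1+2^jr)^{-a}.
\end{equation}
Indeed, $1/\sigma\ge2^j$. By \eqref{eq:count}, the terms for which $(1+2^j|x-\mu|)/(1+2^jr)$ lies in $[2^l,2^{l+1})$ therefore contribute at most $4^n2^{-la}(1+2^jr)^{-a}$, and we sum over $l\ge0$.

\begin{lem}\label{lem:sums}
Let $g\in\cV$ be a pdf, let $w$ be a weight system, and let $x\in\R^n$, $r,\tau>0$ and $T\ge1$. Then
\begin{align}
\sum_{r\le\sigma\le Tr}w_\xi G_\xi(x)&\le C(2+\log_2T),\label{eq:band}\\
\sum_{\sigma\le\tau,\ |x-\mu|\ge r}w_\xi G_\xi(x)&\le C(\tau/r)^\theta,\label{eq:far}\\
\sum_{\sigma\ge r,\ G_\xi(x)<(r/\sigma)^{\theta/2}}w_\xi G_\xi(x)&\le C.\label{eq:low}
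\end{align}
If $g$ also satisfies \eqref{eq:holder}, then
\begin{equation}\label{eq:osc}
\sum_{\sigma\ge r}w_\xi|G_\xi(x)-G_\xi(y)|\le C\qquad\text{whenever }|x-y|\le r.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:decay} and \eqref{eq:level}, each level contributes at most $C$ to \eqref{eq:band}, and at most $2+\log_2T$ levels occur. In \eqref{eq:far}, level $j$ contributes at most $C(2^jr)^{-\theta}$ and occurs only if $2^{-j}<2\tau$. Summing over these $j$ gives the bound.

Put $\gamma=\theta/(2n+2\theta)$, so that $(n+\theta)(1-\gamma)=n+\theta/2$. By \eqref{eq:level}, the sum of $w_\xi G_\xi(x)^{1-\gamma}$ over any one level is at most $C$, for every $x$. The terms of \eqref{eq:low} satisfy $G_\xi(x)\le(r/\sigma)^{\gamma\theta/2}G_\xi(x)^{1-\gamma}$. Those of \eqref{eq:osc} satisfy
\[
|G_\xi(x)-G_\xi(y)|\le\beta^\gamma(r/\sigma)^{\gamma\theta}\big(G_\xi(x)^{1-\gamma}+G_\xi(y)^{1-\gamma}\big).
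\]
In both sums only levels with $2^jr\le1$ occur, and level $j$ contributes at most $C(2^jr)^{\gamma\theta/2}$. This geometric series is bounded by $C$.
\end{proof}

The next lemma is the main step. It shows that if a weighted sum of components is sufficiently large on the support of a target, then some subsum matches the target up to a bounded error, however large the target is. The nearest-point device in Step 1 is borrowed from the proof of Ugaheri's maximum principle \cite{Uga}.

\begin{lem}\label{lem:select}
For each $g\in\cR_0$ there is a constant $C_*$ with the following property. Let $F\in\cC_c^+$ and $\delta\in(0,1]$ be such that $|F(x)-F(y)|\le1$ whenever $|x-y|\le\delta$. Let $w$ be a weight system supported in $\{\sigma\le\delta\}$, with
\begin{equation}\label{eq:supply}
\sum_\xi w_\xi G_\xi(x)>C_*(1+\|F\|_\infty)\qquad\text{for all }x\in\supp F.
\end{equation}
Then there is a subset $A$ of the support of $w$, with all locations in $\supp F$, such that
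\[
\Big\|F-\sum_{\xi\in A}w_\xi G_\xi\Big\|_\infty\le C_*.
\]
\end{lem}

\begin{proof}
List the support of $w$ as $\xi_1,\dots,\xi_m$, with $\sigma_1\ge\dots\ge\sigma_m$. Write $w_i=w_{\xi_i}$ and $G_i=G_{\xi_i}$. Examine the indices in increasing order, and place $i$ in $A$ exactly when
\begin{equation}\label{eq:rule}
\sum_{k\in A,\ k<i}w_kG_k(\mu_i)<F(\mu_i).
\end{equation}
In particular, $F(\mu_i)>0$ for $i\in A$. Put $S=\sum_{k\in A}w_kG_k$.

\emph{Step 1: $S\le F+C$.} We may assume that $A\ne\emptyset$. Fix $x$. Let $r$ be the minimum of $\max\{\sigma_k,|x-\mu_k|\}$ over $k\in A$, and let it be attained at $i$. If $r>\delta$, then $|x-\mu_k|>\delta\ge\sigma_k$ for all $k\in A$, and \eqref{eq:far} gives $S(x)\le C$.

Suppose that $r\le\delta$. The $k\in A$ with $\sigma_k<r$ have $|x-\mu_k|\ge r$, so they contribute at most $C$ to $S(x)$, by \eqref{eq:far}. Those with $\sigma_k=r$ contribute at most $C$, by \eqref{eq:band}. Those with $\sigma_k>r$ precede $i$, because $r\ge\sigma_i$. Hence \eqref{eq:osc} and \eqref{eq:rule} give
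\[
\sum_{k\in A,\ \sigma_k>r}w_kG_k(x)\le C+F(\mu_i)\le C+1+F(x).
\]

\emph{Step 2: near a point of deficit, each rejected component is dominated by accepted ones.} Let $L>0$ be a constant, to be chosen below, and suppose that
\begin{equation}\label{eq:deficit}
S(x)<F(x)-L
\end{equation}
at some point $x$. Let $I$ be the set of $i\notin A$ with $|x-\mu_i|\le\delta$. Fix $i\in I$ and put $d=|x-\mu_i|$. Since \eqref{eq:rule} fails, we have $S(\mu_i)\ge F(\mu_i)$, so $d>0$. For the same reason,
\begin{equation}\label{eq:rejected}
\sum_{k\in A,\ \sigma_k\ge\sigma_i}w_kG_k(\mu_i)\ge F(\mu_i)\ge F(x)-1>S(x)+L-1.
\end{equation}
Let $A_i$ be the set of $k\in A$ such that
\begin{equation}\label{eq:parents}
\sigma_k\ge M\sigma_i,\qquad\max\{\sigma_k,|\mu_i-\mu_k|\}\le\frac{d}{2M},\qquad G_k(\mu_i)\ge(\sigma_i/\sigma_k)^{\theta/2}.
\end{equation}
Each index of the sum in \eqref{eq:rejected} that is not in $A_i$ belongs to at least one of the following groups.
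\begin{itemize}
\item $\sigma_k\ge d$. By \eqref{eq:osc}, this group contributes at most $S(x)+C$.
\item $d/(2M)\le\sigma_k\le d$, or $\sigma_i\le\sigma_k\le M\sigma_i$. By \eqref{eq:band}, it contributes at most $C$.
\item $\sigma_k\le d/(2M)\le|\mu_i-\mu_k|$. By \eqref{eq:far}, it contributes at most $C$.
\item $G_k(\mu_i)<(\sigma_i/\sigma_k)^{\theta/2}$. By \eqref{eq:low}, it contributes at most $C$.
\end{itemize}
Thus $\sum_{k\in A_i}w_kG_k(\mu_i)\ge L-1-C_1$, where $C_1$ depends only on $n$ and $g$. Choose $L=1+C_1+\beta$. Since $G_k\le\beta$, we obtain
\begin{equation}\label{eq:mass}
\sum_{k\in A_i}w_k\ge1.
\end{equation}
For $k\in A_i$, set
\[
t=\frac{\sigma_k}{\sigma_i},\qquad v=\frac{x-\mu_i}{\sigma_k},\qquad z=\frac{\mu_i-\mu_k}{\sigma_k}.
\]
By \eqref{eq:parents}, we have $t\ge M$, $M(1+|z|)\le d/\sigma_k=|v|$ and $g(z)\ge t^{-\theta/2}$. So \eqref{eq:tail} yields
\begin{equation}\label{eq:dominate}
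G_i(x)\le M(\sigma_i/\sigma_k)^{n+\theta}G_k(x).
\end{equation}

\emph{Step 3: summation over the rejected components.} Fix $k\in A$, of level $j$, and an integer $l\ge0$. Consider the $i\in I$ of level $j+l$ for which $k\in A_i$. For these, $2^{l-1}<t<2^{l+1}$. Also $(1+|z|)^n\le\beta t^{\theta/2}$, by \eqref{eq:decay} and $g(z)\ge t^{-\theta/2}$. Hence $|\mu_i-\mu_k|\le C2^{-j}2^{l\theta/(2n)}$. By \eqref{eq:count} at level $j+l$, these indices have total weight at most $C2^{l(n+\theta/2)}$. It follows that
\[
\sum_{i\in I:\ k\in A_i}w_i(\sigma_i/\sigma_k)^{n+\theta}\le C\sum_{l\ge0}2^{-l\theta/2}\le C.
\]
Combining this with \eqref{eq:mass} and \eqref{eq:dominate} gives
\[
\sum_{i\in I}w_iG_i(x)\le\sum_{i\in I}\sum_{k\in A_i}w_kw_iG_i(x)
\le M\sum_{k\in A}w_kG_k(x)\sum_{i\in I:\ k\in A_i}w_i\Big(\frac{\sigma_i}{\sigma_k}\Big)^{n+\theta}\le CS(x).
\]
The indices outside $A\cup I$ have $|x-\mu_i|>\delta$, so they contribute at most $C$ at $x$, by \eqref{eq:far}. Altogether,
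\[
\sum_{i=1}^mw_iG_i(x)\le C(1+S(x))\le C(1+\|F\|_\infty).
\]
By \eqref{eq:deficit}, $x$ lies in $\supp F$. If $C_*$ is large enough, the last display therefore contradicts \eqref{eq:supply}. Hence $S\ge F-L$ everywhere. It remains to take $C_*$ larger also than $L$ and the constant of Step 1.
\end{proof}

Condition (D) supplies the weights that Lemma \ref{lem:select} requires.

\begin{lem}\label{lem:minimax}
Let $g\in\cV$ be a pdf and assume \textup{(D)}. For every nonempty compact $\mathbb{K}\subset\R^n$ and all $\delta,N>0$, there is a weight system $w$, supported in $\Lambda\cap\{\sigma\le\delta\}$, such that $\sum_\xi w_\xi G_\xi>N$ on $\mathbb{K}$.
\end{lem}

\begin{proof}
Choose $J\ge0$ with $2^{-J}\le\delta$. As $w$ ranges over the weight systems supported in $\Lambda$ at levels $j\ge J$, the functions $\sum w_\xi G_\xi$ form a convex subset of $\cC(\mathbb{K})$. Suppose that it misses the open convex set $O=\{\psi:\psi>N\text{ on }\mathbb{K}\}$. By the Hahn--Banach and Riesz theorems, there is a nonzero signed measure $\nu$ on $\mathbb{K}$ with
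\[
\sum_\xi w_\xi\int G_\xi\dd\nu\le\int\psi\dd\nu
\]
for all such $w$ and all $\psi\in O$. Since $O$ is stable under the addition of nonnegative functions, $\nu$ is positive. Normalize it to be a probability measure. The left side is then at most $N$.

Taking weight one at a single point of $\Lambda$ in each of finitely many cells, we obtain $\sum_{j\ge J}D_j(\nu)\le N$. Weights of the same kind and \eqref{eq:band} show that $D_j(\nu)\le C$ for each $j<J$. This contradicts (D).
\end{proof}

Let $\cX=\cC_0\cap\cL_1$, with norm $\|\cdot\|_\infty+\|\cdot\|_1$. Let $\cP^g(\Lambda)$ be the convex cone of finite sums $\sum a_\xi G_\xi$ with $a_\xi\ge0$ and $\xi\in\Lambda$. If $h_m\in\cP^g(\Lambda)$ tends to a pdf in $\cL_1$, then $\int h_m\dd\lambda\to1$. The normalized functions $h_m/\int h_m\dd\lambda$ belong to $\cM^g(\Lambda)$, and they inherit any uniform, locally uniform or $\cL_p$ convergence of $h_m$.

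\begin{lem}\label{lem:dual}
Let $\cP\subset\cX$ be a convex cone whose closure omits some nonnegative $f\in\cX$. Then there are mutually singular positive Radon measures $\nu_+\ne0$ and $\nu_-$, both of which act continuously on $\cX$, such that
\[
\int h\dd\nu_+\le\int h\dd\nu_-\qquad(h\in\cP).
\]
\end{lem}

\begin{proof}
Embed $\cX$ diagonally in $\cC_0\times\cL_1$. Separation gives a finite signed measure $\rho$ and a function $u\in\cL_\infty$ such that $h\mapsto\int h\dd\rho+\int hu\dd\lambda$ is nonpositive on $\cP$ and positive at $f$. Let $\nu_\pm$ be the positive and negative parts of $\rho+u\lambda$, defined through its density with respect to $|\rho|+\lambda$. Both are at most $|\rho|+\|u\|_\infty\lambda$, so they act continuously on $\cX$. Positivity at $f\ge0$ forces $\nu_+\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

\emph{\textup{(D)} implies \textup{(U)}.} Suppose first that $g\in\cR_0$. Let $0\ne\varphi\in\cC_c^+$ be supported in $\B(0,R)$, with $R\ge1$. For $a\in\mathbb{N}$, take $F=a\varphi$, and choose $\delta$ as in Lemma \ref{lem:select} by uniform continuity. Lemmas \ref{lem:minimax} and \ref{lem:select} give $S_a\in\cP^g(\Lambda)$ with
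\[
\|S_a-a\varphi\|_\infty\le C_*.
\]
The coefficients of $S_a$ form a weight system with locations in $\B(0,R)$. For $|x|\ge2R$, \eqref{eq:decay} and \eqref{eq:count} therefore give
\[
S_a(x)\le\sum_{j\ge0}2^n(1+2^jR)^n\beta\,(2^{j-1}|x|)^{-n-\theta}\le CR^n|x|^{-n-\theta}.
\]
Thus $\|S_a-a\varphi\|_1$ is also bounded in $a$, and $S_a/a\to\varphi$ in $\cX$.

Now let $g\in\cR$, with $c_1g_0\le g\le c_2g_0$, where $g_0\in\cR_0$ and $c_1>0$. Condition (D) holds for $g_0$ too. Construct $S_a$ from $g_0$, and let $h_a\in\cP^g(\Lambda)$ have the same parameters and coefficients as $S_a/a$. Then $c_1S_a/a\le h_a\le c_2S_a/a$. Suppose that the closure of $\cP^g(\Lambda)$ omits a nonnegative member of $\cX$, and take $\nu_\pm$ from Lemma \ref{lem:dual}. Applying that lemma to $h_a$ and letting $a\to\infty$, we find
\[
c_1\int\varphi\dd\nu_+\le c_2\int\varphi\dd\nu_-\qquad(\varphi\in\cC_c^+).
\]
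Hence $c_1\nu_+\le c_2\nu_-$. This is impossible, as the measures are mutually singular and $\nu_+\ne0$. So every pdf in $\cC_0$ lies in the closure of $\cP^g(\Lambda)$ in $\cX$, and normalization gives (U).

\emph{\textup{(U)} implies \textup{(K)}.} Let $f\in\cC$ be a pdf. Take $\chi_m\in\cC_c^+$ with $\chi_m\le1$ and $\chi_m=1$ on $\B(0,m)$. The pdfs $\chi_mf/\int\chi_mf\dd\lambda$, defined for large $m$, lie in $\cC_c$ and tend to $f$ locally uniformly. Approximate the $m$th of them uniformly to within $1/m$.

\emph{\textup{(K)} implies \textup{(D)}.} This part uses only $g\in\cV$ and targets in $\cC_c$. Suppose that $\sum_jD_j(\nu)<\infty$. After restricting and normalizing $\nu$, we may assume that it is carried by a ball $\B(0,R)$. Choose $b$ with $\int_{\B(0,b)}g\dd\lambda\ge1/2$.

Fix $J\ge0$ and put $\tau=2^{-J}$. Choose $\eta>0$ such that $\int_Eg\dd\lambda\le1/2$ whenever $\lambda(E)\le\eta\tau^{-n}$. Take nonzero $\varphi_1,\dots,\varphi_N\in\cC_c^+$ whose supports lie in $\B(0,R+1)$ and each have measure at most $\eta$, with $\sum_l\varphi_l\le1$ everywhere and $\sum_l\varphi_l=1$ on $\B(0,R)$.

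Call $\xi$ \emph{central} if $\sigma\le\tau$ and $|\mu|\le R+2+b$. If $\xi$ is not central, then the pdf $\sigma^{-n}G_\xi$ has two properties: it has mass at least $1/2$ outside each set $\supp\varphi_l$, and it is at most $\beta\tau^{-n}$ on $\B(0,R)$. For $\sigma>\tau$, these follow from the choice of $\eta$ and from $g\le\beta$. For $\sigma\le\tau$, the ball $\B(\mu,b\sigma)$ misses $\B(0,R+1)$, and on $\B(0,R)$ we have $\sigma^{-n}G_\xi(x)\le\beta\sigma^\theta|x-\mu|^{-n-\theta}\le\beta$.

By (K) and Lemma \ref{lem:standard}(a), applied to $\varphi_l/\int\varphi_l\dd\lambda$, there are $h_{l,m}\in\cP^g(\Lambda)$ that tend to $\varphi_l$ locally uniformly and in $\cL_1$ as $m\to\infty$. By the first property, the noncentral part of $h_{l,m}$ has integral at most $2\|h_{l,m}-\varphi_l\|_1$. By the second, this part therefore tends to zero uniformly on $\B(0,R)$. Fix a large $m$ and add the central parts of $h_{1,m},\dots,h_{N,m}$. We obtain $H=\sum a_\xi G_\xi\in\cP^g(\Lambda)$, with only central parameters, such that
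\[
H\ge\tfrac12\ \text{ on }\B(0,R),\qquad H\le2\ \text{ on }\B(0,R+2+2b).
\]

Let $Q$ be a cell of level $j$, and let $E$ be the union of the balls $\B(\mu,b\sigma)$ over the parameters of $H$ in $Q$. Then $E\subset\B(0,R+2+2b)$ and $\lambda(E)\le(1+2b)^n2^{-jn}$. Hence
\[
\tfrac12\,2^{-(j+1)n}\sum_{\xi\in Q}a_\xi\le\int_EH\dd\lambda\le2(1+2b)^n2^{-jn},
\]
so that $\sum_{\xi\in Q}a_\xi\le4(2+4b)^n$. All parameters of $H$ have level at least $J$. Therefore
\[
\tfrac12\le\int H\dd\nu\le4(2+4b)^n\sum_{j\ge J}D_j(\nu).
\]
Since $b$ does not depend on $J$, letting $J\to\infty$ gives a contradiction.

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $\Lambda$ have at most $B$ points in each cell, and let $\Sigma(x)$ be the series in \eqref{eq:sparse}. Comparing the maximum over a cell with the sum over that cell gives
\[
B^{-1}\int\Sigma\dd\nu\le\sum_jD_j(\nu)\le\int\Sigma\dd\nu.
\]
If instead $g$ satisfies \eqref{eq:poly}, let $\Sigma(x)$ be the series in \eqref{eq:polytest}. For $\xi\in Q_{j,k}$, we have $1+|x-\mu|/\sigma\asymp1+|2^jx-k|$, with constants that depend only on $n$. So again $\sum_jD_j(\nu)\asymp\int\Sigma\dd\nu$.

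In both cases, $\int\Sigma\dd\nu$ is infinite for all $\nu$ exactly when $\Sigma$ is infinite at every point. The claims follow from part (a) and Lemma \ref{lem:examples}.

\subsection{Proof of Theorem \ref{thm:main}(c)}

We adapt the duality argument of \cite{BSZ,Bon}. Note first that if $g\in\cV$, then the $l$th term of \eqref{eq:herz} is $O(2^{-l\theta})$.

Assume (N). Let $p=1$, or let $p>1$ with \eqref{eq:herz}, and let $q$ be the conjugate exponent. If a pdf $f\in\cL_p$ lies outside the closure of the convex set $\cM^g(\Lambda)$, then there are $u\in\cL_q$ and $a\in\R$ with
\begin{equation}\label{eq:sep}
\int u(\mu+\sigma y)g(y)\dd\lambda(y)\le a<\int uf\dd\lambda\qquad\text{for all }(\mu,\sigma)\in\Lambda.
\end{equation}
Almost every $x$ is a Lebesgue point of $u$, in the sense of Lemma \ref{lem:standard}(b), and admits $b<\infty$ and $(\mu_i,\sigma_i)\in\Lambda$ with $\sigma_i\to0$ and $|x-\mu_i|\le b\sigma_i$. We claim that, for such $x$,
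\begin{equation}\label{eq:leb}
\int|u(\mu_i+\sigma_iy)-u(x)|\,g(y)\dd\lambda(y)\to0.
\end{equation}
If $p=1$, the first factor is uniformly bounded and tends to zero in measure on every ball, which proves the claim. If $p>1$, the function
\[
e(r)=\Big(r^{-n}\int_{\B(x,r)}|u-u(x)|^q\dd\lambda\Big)^{1/q}
\]
is bounded on $(0,\infty)$ and tends to zero with $r$. H\"older's inequality on each $\mathbb{A}_l$ bounds the integral in \eqref{eq:leb} by
\[
\sum_{l\ge0}\|\one_{\mathbb{A}_l}g\|_p\,\big((b+1)2^l\big)^{n/q}\,e\big((b+1)2^l\sigma_i\big).
\]
This tends to zero, by \eqref{eq:herz} and dominated convergence. From \eqref{eq:sep} and \eqref{eq:leb} we get $u\le a$ almost everywhere, which contradicts $\int uf\dd\lambda>a$. So (L$_p$) holds. Passing to a subsequence in (L$_1$) gives (AE).

Conversely, assume that (N) fails. Choose $b$ with $\int_{\B(0,b)}g\dd\lambda\ge1/2$, and define the closed sets
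\[
E_\tau=\{x:|x-\mu|\ge b\sigma\text{ for all }(\mu,\sigma)\in\Lambda\text{ with }\sigma<\tau\}.
\]
Every point outside $\bigcup_{k\in\mathbb{N}}E_{1/k}$ admits a sequence as in (N). Hence $\lambda(E_\tau)>0$ for some $\tau$. Take $E\subset E_\tau$ of positive measure, so small that $g$ has mass at most $1/2$ on every set of measure at most $\tau^{-n}\lambda(E)$. Each pdf $\sigma^{-n}G_\xi$ with $\xi\in\Lambda$ has mass at most $1/2$ on $E$. This follows from the choice of $b$ if $\sigma<\tau$, and from the choice of $E$ otherwise. Thus $\int_Eh\dd\lambda\le1/2$ for all $h\in\cM^g(\Lambda)$. The pdf $\one_E/\lambda(E)$ is therefore not a limit in any $\cL_p$. By Fatou's lemma, it is not a limit almost everywhere either.

\subsection{Proof of Theorem \ref{thm:main}(d)}

For $\varphi\in\cC_c^+$ and $\sigma>0$, put
\[
T_\sigma\varphi(x)=\int_{\Lambda_\sigma}\varphi(\mu)\,\sigma^{-n}G_{(\mu,\sigma)}(x)\dd\lambda(\mu).
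\]
This is the convolution of an integrable function with a bounded function of compact support, so it lies in $\cX$. Moreover,
\[
|T_\sigma\varphi(x)-\varphi(x)m_\sigma(x)|\le\int g(y)\,|\varphi(x-\sigma y)-\varphi(x)|\dd\lambda(y).
\]
By dominated convergence, $T_\sigma\varphi-\varphi m_\sigma\to0$ in $\cX$ as $\sigma\to0$.

Let $\cP$ be the convex cone generated by all the $T_\sigma\varphi$. We claim that its closure contains every nonnegative member of $\cX$. Otherwise, take $\nu_\pm$ from Lemma \ref{lem:dual}. Since $m_\sigma\le1$, we obtain
\[
\limsup_{\sigma\to0}\int\varphi m_\sigma\dd\nu_+\le\int\varphi\dd\nu_-\qquad(\varphi\in\cC_c^+).
\]
Choose a compact set $E$ with $\nu_+(E)>0=\nu_-(E)$. There are $\varphi\ge\one_E$ for which the right side is arbitrarily small. Hence $\int_Em_\sigma\dd\nu_+\to0$, which contradicts (S) and proves the claim.

Next, partition $\Lambda_\sigma\cap\supp\varphi$ into finitely many nonempty Borel sets $E_i$ of diameter less than $\eta$. Choose $\mu_i$ within distance $\eta$ of $E_i$, with $(\mu_i,\sigma)\in\Lambda$. As $\eta\to0$, the functions
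\[
\sum_i\Big(\int_{E_i}\varphi\dd\lambda\Big)\sigma^{-n}G_{(\mu_i,\sigma)}\in\cP^g(\Lambda)
\]
tend to $T_\sigma\varphi$ in $\cL_1$, by continuity of translation and Minkowski's inequality. For the same reasons they converge uniformly if $g\in\cC_0$, locally uniformly if $g\in\cC$, and in $\cL_p$ if $g\in\cL_p$.

Convergence in $\cX$ implies convergence in each of these modes. So every pdf in $\cC_c$ is a limit of members of $\cP^g(\Lambda)$, simultaneously in $\cL_1$ and in the relevant mode, and we may normalize. In each mode, the pdfs in $\cC_c$ are dense among the targets. This proves (d).

\subsection{Proof of Theorem \ref{thm:main}(e)}

It is enough to find $\varphi_m\in\cC_c^+$ that tend to $f$ in the required sense and satisfy $\int\varphi_m\dd\lambda\to1$. Indeed, (U) then provides mixtures within uniform distance $1/m$ of $\varphi_m/\int\varphi_m\dd\lambda$.

For the first claim, replace $\nu$ by an equivalent finite measure for which $f$ is integrable. The function $f$ is measurable for the completions of $\lambda$ and of $\nu$, and hence for that of $\lambda+\nu$. Since $\lambda+\nu$ is a Radon measure, there are $\varphi_m\in\cC_c^+$ with $\int|\varphi_m-f|\dd(\lambda+\nu)\to0$. A subsequence converges $\nu$-almost everywhere.

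Now let $f$ be of Baire class one. By taking positive parts and using cutoffs, we find $\psi_m\in\cC_c^+$ with $\psi_m\to f$ everywhere. By Lemma \ref{lem:standard}(c), there are $\chi_m\in\cC_c^+$ that increase to an integrable function $F\ge f$. Then $\varphi_m=\min\{\psi_m,\chi_m\}$ tends to $f$ everywhere, and $\int\varphi_m\dd\lambda\to1$ by dominated convergence. The converse holds because every member of $\cM^g(\Lambda)$ is continuous.

\section{Comments and discussion}\label{sec:comments}

\subsection{Relationship to Theorems \ref{thm:source}--\ref{thm:HL}}

If $\Lambda=\HH$, then $m_\sigma\equiv1$, and parts (c)--(e) of Theorem \ref{thm:main} contain Theorems \ref{thm:source} and \ref{thm:sequel}. Condition (S) allows much smaller sets. For example, if $g$ is positive and continuous, it is enough that $\Lambda_\sigma\supset\sigma(\Z^n+[0,\eta]^n)$ for one $\eta>0$ and a sequence of scales tending to zero.

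The main contribution is in parts (a) and (b). For the Cauchy pdf on the line, \eqref{eq:polytest} is the half-plane form of the series in Theorem \ref{thm:HL}. More generally, the case $\alpha=1$ corresponds to the harmonic results in \cite{HL,Gard}.

When $g\in\cR_0$ and $\Lambda$ is sparse, the proof shows that the mixing weights need not be free either. Under \eqref{eq:sparse}, compactness lets us take all nonzero weights in Lemma \ref{lem:minimax} equal to $1/B$, where $B$ bounds the number of points in a cell. Every pdf in $\cC_0$ is then a uniform limit of mixtures $\sum_{\xi\in A}G_\xi\big/\sum_{\xi\in A}\sigma^n$, with $A\subset\Lambda$ finite.

\subsection{Sharp thresholds for normal and Student-\texorpdfstring{$t$}{t} mixtures}

Suppose that every component must be located at least $a(\sigma)$ scale units from the origin:
\[
\Lambda=\{(\mu,\sigma):\sigma\le1/4,\ |\mu|\ge\sigma a(\sigma)\}.
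\]
Here $a$ is nonincreasing, and $\sigma a(\sigma)\to0$ as $\sigma\to0$. Condition (N) holds, so (L$_p$) holds for every $p$ and every $g\in\cV$. Since $m_\sigma(x)\to1$ for $x\ne0$, and an average is at most a supremum,
\[
D_j(\nu)\ge\int m_{2^{-j}}\dd\nu\to\nu(\R^n\setminus\{0\}).
\]
Thus (D) only needs to be checked for the point mass $\delta_0$.

Let $g$ be the standard normal pdf, let $\kappa>0$, and let
\[
a(\sigma)=\sqrt{2\kappa\log\log(1/\sigma)}.
\]
A single parameter with $\sigma=2^{-j}$ and $|\mu|=\sigma a(\sigma)$ shows that $D_j(\delta_0)\ge cj^{-\kappa}$ for $j\ge2$, with $c>0$. Conversely, for $\epsilon\in(0,1)$, every $\xi\in\Lambda$ of level $j$ satisfies $G_\xi(0)\le(j\log2)^{-\kappa(1-\epsilon)}G_\xi(0)^\epsilon$. By \eqref{eq:level}, $D_j(\delta_0)=O(j^{-\kappa(1-\epsilon)})$. Hence \emph{\textup{(U)} holds if and only if $\kappa\le1$}, in every dimension.

Let $g$ instead be the Student-$t$ pdf with $\alpha$ degrees of freedom, and let $a(\sigma)=(\log(1/\sigma))^\kappa$. For $j\ge2$, the cell $Q_{j,k}$ meets $\Lambda$ if $|k|\ge a(2^{-j})$, and only if $|k|\ge a(2^{-j})/2-\sqrt n$. So $D_j(\delta_0)\asymp j^{-\kappa\alpha}$, and \emph{\textup{(U)} holds if and only if $\kappa\alpha\le1$}.

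\subsection{Point masses do not suffice in (D)}

Let $n=2$ and $g(u)=c(1-|u|^2)_+$, where $c$ is the normalizing constant. Then $g\in\cR_0$. Let $\Lambda$ consist of all $(\mu,\sigma)$ for which $\mu$ is at distance at least $\sigma$ from the horizontal axis, together with the parameters
\[
\mu=\big(s,(1-1/j)2^{-j}\big),\qquad\sigma=2^{-j}\qquad(s\in\R,\ j\ge1).
\]
If $x$ is off the axis, then $D_j(\delta_x)\ge c$ for large $j$. If $x$ is on the axis, then $D_j(\delta_x)\ge c/j$. So the series diverges for every point mass.

Now let $\nu$ be uniform on $[0,1]\times\{0\}$. For parameters of the first kind, $G_\xi$ vanishes on the axis. For the second kind, the restriction of $G_\xi$ to the axis is at most $2c/j$ and is supported in an interval of length $O(2^{-j}j^{-1/2})$. Only $O(2^j)$ cells of level $j$ contribute. Hence $D_j(\nu)=O(j^{-3/2})$, and (U) fails. The direct pointwise analogue of Theorem \ref{thm:HL} is therefore false in $\cR$.

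\subsection{The class \texorpdfstring{$\cR$}{R} cannot be replaced by \texorpdfstring{$\cC_0$}{C0}}

Parts (a) and (b) need some control of both the tails and the modulus of continuity. In the following examples, $n=1$, $c$ is a normalizing constant, $\Lambda$ is sparse, and \eqref{eq:sparse} holds. Thus (D) holds, but we show that (U) fails.

\emph{Tails.} With $\phi$ the standard normal pdf, let
\[
g(u)=c\Big[\phi(u)+\sum_{k\ge1}\big(k^{-2/3}-|u+k|\big)_+\Big],\qquad\Lambda=\{(k2^{-j},2^{-j}):j\ge0,\ k\in\Z\}.
\]
This pdf is Lipschitz, positive and in $\cC_0$. Positivity gives \eqref{eq:sparse}. A component with $\mu\in[1,2]$ has density at least $c\sigma^{-1}(\sigma/2)^{2/3}\ge c/2$ at the origin. Any other component has mass at least $c/2$ outside $[1,2]$. So every mixture $h$ satisfies
\[
h(0)+1-\int_1^2h\dd\lambda\ge c/2.
\]
No continuous pdf supported in $[1,2]$ is a uniform limit of such functions.

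\emph{Modulus of continuity.} Let $g(u)=c(\log_2(2/u))^{-1/2}$ on $(0,1]$, let $g(u)=c(2-u)$ on $[1,2]$, and let $g=0$ elsewhere. Then $g\in\cC_c$. For $j\ge2$, let $\Lambda$ contain the points $(k2^{-j},2^{-j})$ with $k\in\Z\setminus\{-1\}$, and the point $\xi_j=(-2^{1-j-j^2},2^{-j})$. The grid points give \eqref{eq:sparse} for $x\ne0$, and their components vanish at $0$. Since $G_{\xi_j}(0)=c/j$, \eqref{eq:sparse} also holds at $0$.

For $j<l\le2j$, we have $G_{\xi_j}(2^{-l})\ge g(2^{j-l})\ge c(2j)^{-1/2}$. Therefore $\sum_ll^{-3/2}G_{\xi_j}(2^{-l})\ge c/(4j)$. Every mixture, and hence every uniform limit of mixtures, satisfies
\[
h(0)\le4\sum_{l\ge1}l^{-3/2}h(2^{-l}).
\]
A sufficiently narrow triangular pdf centred at $0$ violates this inequality.

For a general $g\in\cC_0$ we thus have the sufficient condition (S), but we do not claim a characterization of (U).

\appendix

\section{Technical results}

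\begin{lem}\label{lem:standard}
The following facts are classical.
\begin{itemize}
\item[\textup{(a)}] If a sequence of pdfs converges almost everywhere to a pdf, then it converges in $\cL_1$.
\item[\textup{(b)}] If $1\le q<\infty$ and $|u|^q$ is locally integrable, then $r^{-n}\int_{\B(x,r)}|u-u(x)|^q\dd\lambda\to0$ as $r\to0$, for almost every $x$. For $u\in\cL_\infty$ we use this with exponent one.
\item[\textup{(c)}] Every pdf is bounded above, everywhere, by an integrable lower semicontinuous function $F:\R^n\to[0,\infty]$. Any such $F$ is the limit of an increasing sequence in $\cC_c^+$.
\item[\textup{(d)}] Every log-concave pdf satisfies $g(u)\le Be^{-b|u|}$ for some $B\ge1$ and $b>0$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:examples}
Every H\"older continuous pdf that is compactly supported or log-concave belongs to $\cR_0$. Every continuous pdf satisfying \eqref{eq:poly} belongs to $\cR$.
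\end{lem}

\begin{proof}
If $g$ has compact support, then \eqref{eq:decay} is clear, and the left side of \eqref{eq:tail} is zero once $M$ is large.

Let $g$ be log-concave and satisfy \eqref{eq:holder}. Lemma \ref{lem:standard}(d) gives \eqref{eq:decay}, after enlarging $\beta$. Suppose that $t\ge2$, $|v|\ge1$ and $g(z)\ge t^{-\theta/2}$. Then $|z|\le b^{-1}\log(Bt)$, so $z'=tz/(t-1)$ satisfies $|z'-z|=O(t^{-1}\log t)$. By \eqref{eq:holder}, $g(z')\ge1/t$ once $t$ exceeds a constant that depends only on $g$. Since $v+z=t^{-1}(tv)+(1-t^{-1})z'$, log-concavity gives $g(v+z)\ge g(tv)^{1/t}/t$. Therefore
\[
g(tv)\le t\,g(tv)^{1-1/t}g(v+z)\le Bte^{-b(t-1)}g(v+z),
\]
which implies \eqref{eq:tail} for large $M$.

Finally, let $g_0$ be the pdf proportional to $(1+|u|)^{-n-\alpha}$. It satisfies \eqref{eq:decay} and \eqref{eq:holder} with $\theta=\min\{\alpha,1\}$. If $|v|\ge1+|z|$, then $1+|v+z|\le2|v|$, and so $g_0(tv)\le2^{n+\alpha}t^{-n-\alpha}g_0(v+z)$. Thus $g_0\in\cR_0$.
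\end{proof}

\section{Sources of results}

Lemma \ref{lem:standard}(a) is Scheff\'e's lemma \cite{Sch}. Part (b) is the Lebesgue differentiation theorem; see \cite[Sec.~1.7]{EG}. The majorant in part (c) comes from the Vitali--Carath\'eodory theorem \cite[Thm.~2.25]{Rudin}. The increasing sequence is obtained by multiplying $\inf_y\{F(y)+m|x-y|\}$ by increasing cutoffs. Part (d) is \cite[Lem.~1]{CS}.

\end{document}
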